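# Provably Robust Conformal Prediction with Optimal Monte Carlo Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing protects conformal prediction against adversarial perturbations, but the smoothed score must be estimated from finitely many forward passes. RSCP+ (Yan, Romano & Weng, 2024) accounts for this estimation with confidence margins. It has two limitations: (i) with $N$ passes per input, the margins enlarge the prediction sets by order $\sqrt{\log N/N}$, and (ii) easy and hard inputs receive the same number of passes. We address the first with RSCP-D, whose Monte Carlo certificate has no margin and no failure probability, under the same assumptions as RSCP+. We address the second with an estimator that can be stopped early without changing the prediction set. Under a local regularity condition, with $n$ calibration points and $N$ passes per input on average, the expected set size is within $O(1/N^2+1/n)$ of that of exact smoothing. We prove that this rate is minimax optimal among all black-box predictors in high dimension. If the number of passes is capped at $N$, the optimal rate is $1/N+1/n$, and RSCP-D attains it as well.

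## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns a classifier into a set-valued predictor $\mathcal C$ that contains the true label with probability at least $1-\alpha$. Its robust version requires

$$\mathbb P[y_{n+1}\in\mathcal C(\tilde x_{n+1})]\ge1-\alpha \tag{1}$$

when an adversary replaces the test input by any $\tilde x_{n+1}$ with $\|\tilde x_{n+1}-x_{n+1}\|_2\le\epsilon$. Among predictors satisfying (1), we prefer those with small sets and few model evaluations.

Gendler et al. (2022) obtained (1) with Randomized Smoothed Conformal Prediction (RSCP), assuming exact access to a Gaussian average of the score. Yan et al. (2024) showed how to retain (1) when this average is estimated by sampling. Their method, RSCP+, leaves two problems open.

(1) *The certificate pays for sampling error in one direction.* It moves the threshold by several standard errors and also raises the calibration level. Later methods with tighter confidence intervals still make corrections of this kind.

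(2) *The best efficiency for a given sampling budget is unknown.* Recent methods reduce the number of test samples to one or a few. To our knowledge, the smallest achievable loss in set size has not been determined.

Our contributions are as follows.

1. We replace Theorem 1 and Corollary 2 of Yan et al. by a certificate without their margin $b_{\rm Hoef}$ or their failure probability $2\beta$. It holds for every data distribution and every sampling budget (Sec. 3).
2. We reduce the excess set size caused by sampling from order $\sqrt{\log N/N}$ to $O(1/N)$ with at most $N$ passes, and to $O(1/N^2)$ with $N$ passes on average. Calibration uses the same budget per point (Secs. 4.1 and 4.2).
3. We prove matching lower bounds for all black-box predictors, including those with adaptive queries and any finite calibration budget. In particular, no method with a fixed number of test passes can reach the $1/N^2$ rate (Sec. 4.3).

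## 2 Background and related works

### 2.1 Conformal prediction

Let $(x_i,y_i)_{i\le n}$ be calibration data in $\mathbb R^d\times[K]$, and let $S(x,y)\in[0,1]$ be a measurable non-conformity score fixed in advance. One *query*, or forward pass, at $z$ returns $S(z,y)$ for all labels $y$.

Put $k=\lceil(1-\alpha)(n+1)\rceil$. Suppose $R_1,\dots,R_{n+1}\in[0,1]$ are exchangeable. Let $\hat\tau$ be the $k$-th smallest of the first $n$, with $\hat\tau=1$ if $k>n$. The standard conformal guarantee is

$$\mathbb P[R_{n+1}\le\hat\tau]\ge1-\alpha. \tag{2}$$

### 2.2 RSCP and RSCP+

Fix $\sigma,\epsilon>0$, let $\Phi$ be the standard Gaussian cdf, and write

$$S_{\rm RS}(x,y)=\mathbb E_{\delta\sim\mathcal N(0,\sigma^2I)}S(x+\delta,y),\qquad r=\epsilon/\sigma,\qquad g(p)=\Phi(\Phi^{-1}(p)+r).$$

The smoothing certificate (Cohen et al., 2019; Salman et al., 2019) states that

$$\|\tilde x-x\|_2\le\epsilon\ \Longrightarrow\ S_{\rm RS}(\tilde x,y)\le g(S_{\rm RS}(x,y)). \tag{3}$$

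The derivative $g'(p)=\exp(-r\Phi^{-1}(p)-r^2/2)$ decreases from $\infty$ to $0$, so $g$ is increasing and concave.

RSCP calibrates a threshold $\tau$ on $S_{\rm RS}$ and keeps the labels with $S_{\rm RS}(\tilde x,y)\le g(\tau)$. RSCP+ uses the mean $\hat S_{\rm RS}$ of $N$ samples instead. With $b_{\rm Hoef}=\sqrt{\ln(1/\beta)/(2N)}$, its main theorem gives

$$\hat S_{\rm RS}(\tilde x,y)\le g\big(\hat S_{\rm RS}(x,y)+b_{\rm Hoef}\big)+b_{\rm Hoef}$$

with probability at least $1-2\beta$, where $g=1$ beyond $1$. It therefore calibrates $\tau_{\rm MC}$ at level $1-\alpha+2\beta$ and uses the test threshold $g(\tau_{\rm MC}+b_{\rm Hoef})+b_{\rm Hoef}$.

### 2.3 Subsequent methods

CAS (Zargarbashi et al., 2024) bounds the smoothed score through its cdf. BinCP (Zargarbashi & Bojchevski, 2025) binarizes the score and uses Clopper–Pearson intervals. Both correct for sampling with one-sided confidence bounds.

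RCP1 (Zargarbashi et al., 2025) avoids such bounds by using a single sample and certifying the coverage level itself. Front-loaded robust conformal prediction (ICML 2026) combines many calibration samples with one or a few test samples. Zargarbashi et al. (2026) give a related result for risk control. These methods, which fix the number of test samples in advance, are the closest to ours.

## 3 Challenge 1: a robustness guarantee without margins

The error of a sample mean has an unknown law, which can change when the input is perturbed. This is why RSCP+ bounds the clean and perturbed errors separately. We construct an estimator whose error law does not depend on the input, and then scale the two errors so that they cancel.

- **Step 1: dither.** Add uniform noise to each sampled score and aggregate by a median.
- **Step 2: match slopes.** At test time, multiply the width of this noise by the slope of $g$ at the calibrated threshold.

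**The estimator.** A *generalized median* is a function $M:\mathbb R^m\to\mathbb R$ that is built from its arguments using only $\min$ and $\max$, and satisfies $M(-w)=-M(w)$. It commutes with every nondecreasing map applied coordinatewise. For i.i.d. $U_j\sim{\rm Unif}[-1,1]$, set

$$\xi=M(U_1,\dots,U_m),\qquad v=\mathbb E\xi^2 .$$

The variable $\xi\in[-1,1]$ is symmetric about $0$. For the ordinary median with odd $m$, the variable $(1+\xi)/2$ is ${\rm Beta}(\frac{m+1}2,\frac{m+1}2)$, so $v=1/(m+2)$.

Let ${\rm clip}$ denote projection onto $[0,1]$. For a width $s\ge1$, define

$$\hat S_s(x,y)=M(W_1,\dots,W_m),\qquad W_j={\rm clip}\big(S(x+\delta_j,y)+sV_j\big),$$

where all $\delta_j\sim\mathcal N(0,\sigma^2I)$ and $V_j\sim{\rm Unif}[-1,1]$ are independent. The labels of one input share the same $\delta_j$.

**The threshold.** Fix $L\ge1$ and let $\mathcal T_L=\{t:1/L\le g'(t)\le L\}$, a compact interval in $(0,1)$. For $t\in[0,1]$, let $t_0$ be the nearest point of $\mathcal T_L$ and put

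$$g_L(t)=g(t_0)+g'(t_0)(t-t_0),\qquad s(t)=Lg'(t_0)\in[1,L^2].$$

On $\mathcal T_L$ we have $g_L=g$, the threshold map of exact RSCP. For example, if $r=1/2$ and $L=2$, then $\mathcal T_L\supset[0.06,0.87]$.

**Theorem 1.** *Let $M$ be any generalized median.*

*(a) For every $x,y$ and $s\ge1$, the estimator $\hat S_s(x,y)$ has the same law as ${\rm clip}(S_{\rm RS}(x,y)+s\xi)$.*

*(b) If $\|\tilde x-x\|_2\le\epsilon$, then for every $y$ and $t\in[0,1]$,*

$$\mathbb P\big[\hat S_{s(t)}(\tilde x,y)\le g_L(t)\big]\ \ge\ \mathbb P\big[\hat S_L(x,y)\le t\big].$$

*Proof of Theorem 1.* (a) Write $p=S_{\rm RS}(x,y)$. For $t\in[0,1)$ we have $|t-S|\le1\le s$. Conditioning on $\delta_j$ gives

$$\mathbb P[W_j\le t]=\mathbb E\Big[\frac12+\frac{t-S(x+\delta_j,y)}{2s}\Big]=\frac12+\frac{t-p}{2s}=\mathbb P[{\rm clip}(p+sU_j)\le t].$$

Both variables take values in $[0,1]$. By independence,

$$(W_j)_{j\le m}\overset{d}{=}\big({\rm clip}(p+sU_j)\big)_{j\le m}. \tag{4}$$

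Since $M$ commutes with $u\mapsto{\rm clip}(p+su)$, part (a) follows.

(b) Let $\ell$ be the tangent to $g$ at $t_0$. It is increasing, and $\ell(t)=g_L(t)$. Concavity gives $\ell\ge g$ on $[0,1]$.

If $\ell(t)\ge1$, the left side of the claim equals $1$. Otherwise $\ell(t)\in[0,1)$, and $t<1$ because $\ell(1)\ge1$. Clipping then affects neither event. With $\tilde p=S_{\rm RS}(\tilde x,y)$, inequality (3) gives

$$\tilde p+s(t)\xi\ \le\ \ell(p)+g'(t_0)L\xi\ =\ \ell(p+L\xi).$$

Thus $p+L\xi\le t$ implies $\tilde p+s(t)\xi\le\ell(t)$. Take probabilities and apply (a). ∎

**Remark.** It is classical that uniform dither makes a comparison probability linear in the signal (see Gray & Stockham, 1993). A similar randomization gives exact tests for bounded means (Schlag, 2008). Tangents to $g$ correspond to the dual description of Gaussian differential privacy (Dong et al., 2022), and RCP1 uses the same concavity through Jensen's inequality. Our contribution is to combine these facts so that the calibration and test errors cancel.

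**Corollary 2 (Robustness guarantee for RSCP-D).** *Let $(x_i,y_i)_{i\le n+1}$ be exchangeable. Compute $\hat\tau$ as in (2) from $R_i=\hat S_L(x_i,y_i)$, and define*

$$\mathcal C(x')=\{y:\hat S_{s(\hat\tau)}(x',y)\le\hat q\},\qquad\hat q=g_L(\hat\tau).$$

*Then (1) holds. The adversary may know the score, all data and all calibration randomness, provided the test noise is drawn afresh.*

*Proof of Corollary 2.* For the analysis only, draw $R_{n+1}=\hat S_L(x_{n+1},y_{n+1})$ with independent noise. Condition on the data, the calibration randomness and $\tilde x_{n+1}$, and apply Theorem 1(b) with $t=\hat\tau$. Averaging gives

$$\mathbb P[y_{n+1}\in\mathcal C(\tilde x_{n+1})]\ge\mathbb P[R_{n+1}\le\hat\tau].$$

The scores $R_1,\dots,R_{n+1}$ are exchangeable, so (2) completes the proof. ∎

## 4 Challenge 2: optimal efficiency

Corollary 2 allows any generalized median. We now choose one to minimize the set size for a given query budget.

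### 4.1 Excess size

From here on, the data are i.i.d. Size and test cost are measured on an input $x'$ that is independent of the calibration. It may be clean or produced by a fixed attack. An *instance* consists of the score, the data law and the law of $x'$. Define

$$F(t)=\mathbb P[S_{\rm RS}(x_1,y_1)\le t],\qquad G(t)=\mathbb E\,\#\{y:S_{\rm RS}(x',y)\le t\}.$$

Let $\tau^*=\inf\{t:F(t)\ge1-\alpha\}$ and $q^*=g(\tau^*)$. Exact RSCP with its population threshold has expected size $G(q^*)$. The *excess size* of a predictor is

$$\Delta=\mathbb E|\mathcal C(x')|-G(q^*).$$

**Definition 4.1.** An instance is *$(B,L)$-regular* if $\tau^*\in\mathcal T_L$ and there are $f\in[1/B,B]$ and $\gamma\in[0,B]$ such that, for all real $u$,

$$\begin{aligned}|F(\tau^*+u)-(1-\alpha)-fu|&\le B(u^2+1/n),\\ |G(q^*+u)-G(q^*)-\gamma u|&\le B(u^2+1/n).\end{aligned} \tag{5}$$

This holds for some $B,L$ whenever $F$ and $G$ have Lipschitz derivatives near $\tau^*\in(0,1)$ and $q^*$ respectively, with $F'(\tau^*)>0$. The $1/n$ term also admits large finite populations. No smoothness of $S$ is required. The inequalities (5) pass to left limits.

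Throughout, $c,C>0$ denote constants that depend only on $\alpha,r,B,L$ and may change between lines.

**Proposition 3.** *On a $(B,L)$-regular instance, RSCP-D with any generalized median satisfies $|\Delta|\le C(v+1/n)$.*

The proof is in Appendix A.1. Because $\xi$ is symmetric, its first-order effect on the size vanishes and only its variance remains.

### 4.2 The nested median

**Intuition.** A label whose score is at distance $u$ from the threshold can be decided with about $\min(m,u^{-2})$ samples. Integrating over $u$ gives about $\sqrt m$. This suggests that variance $1/m$ should cost only $\sqrt m$ queries on average.

**Key idea.** We build the stopping rule into a generalized median, so that Corollary 2 applies without a union bound over stages. Let $m=3^J$. For $0\le j\le J$, put

$$m_j=3^j,\qquad\omega_j=2\sqrt{(J-j)/m_j},\qquad k_j=\lceil m_j(1-\omega_j)/2\rceil .$$

Let $\underline w_j\le\overline w_j$ be the $k_j$-th smallest and $k_j$-th largest of $w_1,\dots,w_{m_j}$. If $k_j\le0$, set them to $-\infty$ and $+\infty$. Let $\Pi_j$ be the projection onto $[\underline w_j,\overline w_j]$. The last interval consists of the ordinary median alone, so the composition

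$$M(w)=\Pi_0\circ\Pi_1\circ\dots\circ\Pi_J$$

is constant. We call its value the *nested median*. It is odd in $w$ and built from $\min$ and $\max$, so it is a generalized median. The shape of $\omega_j$ follows the curved boundaries of sequential analysis (Chernoff, 1961; Lai, 1988).

The first $m_j$ samples determine $I_j=\Pi_0\circ\dots\circ\Pi_j(\mathbb R)$. These closed intervals decrease to $I_J=\{M(w)\}$. We say that a score is *unresolved at $t$* after stage $j$ if $I_j$ contains $t$ and is not a singleton.

**Prediction.** If $\hat q\ge1$, return all labels. Otherwise, advance through the stages until no label is unresolved at $\hat q$. This determines $\mathcal C(x')$ exactly.

**Calibration.** We use the interval method for selecting an order statistic (Kahan, 1991; Feder et al., 2000). Assume $k\le n$ and start every calibration point at stage $0$. Let $A$ and $A'$ be the $k$-th smallest left and right endpoints of the current intervals, so that $A\le\hat\tau\le A'$.

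If $A=A'$, stop. Otherwise, at least $k$ left endpoints are $\le A$, while at most $k-1$ right endpoints are $<A'$. Some interval therefore contains $[A,A']$. Advance that point by one stage and repeat. This finds $\hat\tau$ exactly and advances only scores that are unresolved at $\hat\tau$.

**Lemma 4.** *The nested median has $v<7/m$. On a $(B,L)$-regular instance, the expected number of queries is at most $C(\sqrt m+m/n)$, both for the test input and per calibration point.*

The proof is in Appendix A.2.

**Theorem 5 (Efficiency of RSCP-D).** *For all integers $n,N\ge1$, there are two versions of RSCP-D, each satisfying (1) for every score and data law, with the following properties on every $(B,L)$-regular instance.*

*(a) The first makes at most $N$ queries per input and has $|\Delta|\le C(1/N+1/n)$.*

*(b) The second makes at most $N$ queries per input on average, in both calibration and prediction, and has*

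$$|\Delta|\le C\Big(\frac1{N^2}+\frac1n\Big).$$

*It never makes more than $N^2$ queries for one input.*

*Proof of Theorem 5.* Coverage follows from Corollary 2. For (a), use the ordinary median with the largest odd $m\le N$ and apply Proposition 3.

For (b), let $C_0\ge1$ be the constant of Lemma 4. Use the nested median with the largest power of three satisfying

$$m\le\max\{1,\min(n,N^2/(4C_0^2))\}.$$

If $m=1$, the cost is at most one query. Otherwise it is at most $2C_0\sqrt m\le N$. In both cases $v<7/m\le C(1/N^2+1/n)$, and Proposition 3 applies. ∎

### 4.3 Optimality

A *black-box predictor* is any randomized algorithm that accesses $S$ only through queries. It sees the calibration set and queries points of its choice. It then sees the test input, makes further queries and returns a set. Queries may be adaptive and may lie anywhere in $\mathbb R^d$. The predictor need not use smoothing or conformal quantiles.

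**Theorem 6 (Lower bound).** *Fix $\alpha\in(0,1/2)$ and $\epsilon,\sigma>0$. There are $B,L,c>0$ such that the following holds for all integers $n,N,N_{\rm cal}\ge1$ and all sufficiently large $d$. Take $K=2$, and measure size and test cost on clean inputs. Suppose that, on every $(B,L)$-regular instance, a black-box predictor*

1. *satisfies (1) against every attack,*
2. *makes at most $N_{\rm cal}$ calibration queries in expectation, and*
3. *makes at most $N$ test queries in expectation.*

*Then $\Delta\ge c(1/N^2+1/n)$ on some $(B,L)$-regular instance. If the test queries are capped at $N$, then $\Delta\ge c(1/N+1/n)$ on some such instance.*

The proof is in Appendix B. The class of regular instances grows with $B$ and $L$, so both parts of Theorem 5 are minimax optimal for all sufficiently large $B,L$.

## 5 Comparison and discussion

The slower rate of RSCP+ cannot be removed by tuning $\beta$.

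**Proposition 7.** *Consider a $(B,L)$-regular instance with $\gamma\ge1/B$. If $N\ge C$ and $n\ge N^2$, then RSCP+ with $N$ samples, as defined in Sec. 2.2, has $\Delta\ge c\sqrt{\ln N/N}$ for every $\beta\in(0,\alpha/2)$.*

The proof is in Appendix C. The table collects our bounds for $n\ge N^2$.

| Method | Test queries | Excess size |
|---|---|---|
| RSCP+ | $N$ | $\Omega(\sqrt{\log N/N})$ |
| Any valid method with a fixed budget, including those of Sec. 2.3 | at most $N$ | $\Omega(1/N)$ in the worst case |
| RSCP-D, ordinary median **(ours)** | at most $N$ | $O(1/N)$ |
| RSCP-D, nested median **(ours)** | $N$ on average | $O(1/N^2)$ |
| Any valid black-box method | $N$ on average | $\Omega(1/N^2)$ in the worst case |

**Size of the removed margin.** Yan et al. use $N=256$, $\beta=0.001$ and $r=1/2$, which gives $b_{\rm Hoef}\approx0.116$. RSCP+ then maps a calibrated threshold of $0.4$ to about $0.82$. When $0.4\in\mathcal T_L$, RSCP-D maps it to $g(0.4)\approx0.60$, as exact RSCP does. With the ordinary median and $m=255$, its scores carry symmetric noise of standard deviation about $L/16$ before clipping.

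**Limitations.** Our results are theoretical, and we report no experiments. The dithered median has a larger variance than the sample mean, so the better rate need not give smaller sets at every small budget. The constants are not optimized and depend on $K$ through $B$. An adversary who concentrates scores near $\hat q$ can raise the test cost towards its cap, although coverage still holds.

## 6 Conclusion

A dithered median with slope matching gives a finite-sample robustness guarantee without confidence margins. Its nested version reduces the sampling loss in set size to order $1/N^2$, compared with $\sqrt{\log N/N}$ for RSCP+ and at best $1/N$ for fixed-budget methods in the worst case. No black-box predictor has a better worst-case rate in high dimension.

# Appendix

## A Proofs of the upper bounds in Sec. 4

By (5), $K=G(1)-G(-1)\le C$. The size and cost bounds are therefore trivial for bounded $n$. We may assume that $n$ is large enough to give $2\le k\le n-1$.

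### A.1 Excess size

**Lemma A.1.** *Let $(n',k')$ be one of $(n,k)$, $(n-1,k-1)$ and $(n-1,k)$. On a regular instance, the $k'$-th smallest value $\tau'$ among $n'$ calibration scores satisfies*

$$|\mathbb E\tau'-\tau^*|+\mathbb E(\tau'-\tau^*)^2\le C(v+1/n).$$

*Proof.* Let $H(t)=\mathbb EF(t-L\xi)$ and $\zeta=B(L^2v+1/n)$. Since $\mathbb E\xi=0$, inequality (5) gives

$$|H(\tau^*+u)-(1-\alpha)-fu|\le Bu^2+\zeta, \tag{6}$$

and the same holds for left limits of $H$.

By Theorem 1(a) and the quantile transform, $\tau'$ has the law of ${\rm clip}(H^{-1}(Z))$, where $Z\sim{\rm Beta}(k',n'+1-k')$. Put $Z_0=Z-(1-\alpha)$ and $D=H^{-1}(Z)-\tau^*$. The Beta moments give $|\mathbb EZ_0|\le2/n$ and $\mathbb EZ_0^2\le5/n$. Moreover,

$$H((\tau^*+D)-)\le Z\le H(\tau^*+D). \tag{7}$$

Apply (6) at $u={\rm sign}(D)\min(|D|,f/(2B))$. Monotonicity of $H$ and (7) yield

$$\tfrac f2\min\big(|D|,\tfrac f{2B}\big)\le|Z_0|+\zeta .$$

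Since $|D|\le1+L$, we obtain $|D|\le C(|Z_0|+\zeta)$. As $\zeta\le C$, this gives $\mathbb ED^2\le C(v+1/n)$.

Equations (6) and (7) also give $|Z_0-fD|\le BD^2+\zeta$. Taking expectations shows $|\mathbb ED|\le C(v+1/n)$.

Finally, $\tau^*\in\mathcal T_L$ is bounded away from $0$ and $1$. Clipping $\tau^*+D$ therefore moves it by at most $CD^2$, and does not increase its distance from $\tau^*$. ∎

*Proof of Proposition 3.* The function $g_L$ has a bounded Lipschitz derivative on $[0,1]$, and $g_L(\tau^*)=q^*$. Taylor's theorem and Lemma A.1 give

$$|\mathbb E\hat q-q^*|+\mathbb E(\hat q-q^*)^2\le C(v+1/n). \tag{8}$$

Condition on $\hat\tau$. If $\hat q<1$, Theorem 1(a) shows that the expected size is $\mathbb E_\xi G(\hat q-s(\hat\tau)\xi)$. If $\hat q\ge1$, it is $K=G(\hat q)$. In both cases, by (5) and $\mathbb E\xi=0$, it differs from $G(q^*)+\gamma(\hat q-q^*)$ by at most

$$B\big((\hat q-q^*)^2+L^4v+1/n\big).$$

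Average over $\hat\tau$ and use (8). ∎

### A.2 Proof of Lemma 4

**Variance.** Evaluate $M$ at $U_1,\dots,U_m$. Since $\Pi_j(z)\le\max(\underline w_j,z)$ and $\Pi_J\equiv\underline w_J$, we have $\xi\le\max_j\underline w_j$.

For $z\ge0$, the event $\underline w_j>z$ requires fewer than $m_j(1-\omega_j)/2$ of the first $m_j$ uniforms to be at most $z$. Hoeffding's inequality gives

$$\mathbb P[\underline w_j>z]\le e^{-m_j(z+\omega_j)^2/2}\le e^{-2(J-j)}e^{-m_jz^2/2}.$$

By symmetry and a union bound,

$$v=2\int_0^\infty2z\,\mathbb P[\xi>z]\,dz\le\sum_{j=0}^J\frac{4e^{-2(J-j)}}{m_j}\le\frac4m\sum_{i\ge0}(3e^{-2})^i<\frac7m .$$

**Probability of remaining unresolved.** Fix a smoothed score $p$, a threshold $t\in[0,1]$ and a width $s\in[1,L^2]$. Let $z=(t-p)/s\in[-1,1]$. We claim that, for $j<J$,

$$\mathbb P[\text{unresolved at }t\text{ after stage }j]\le e^{-m_j(|z|-\omega_j)_+^2/2}. \tag{9}$$

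We may assume $|z|>\omega_j$, which implies $k_j\ge1$. A composition of projections onto intervals is either constant or the projection onto their intersection. Hence an unresolved score has $\underline w_j<\overline w_j$ and $t\in[\underline w_j,\overline w_j]$.

Use the representation (4). Whenever ${\rm clip}(a)<{\rm clip}(a')$, the interval between these two values lies in $[a,a']$. So at least $k_j\ge m_j(1-\omega_j)/2$ of the first $m_j$ uniforms lie on each side of $z$. One side has probability $(1-|z|)/2$, and Hoeffding's inequality proves (9).

The right side of (9) equals $\mathbb P[|t-p|\le sZ_j]$, where $Z_j=\omega_j+\sqrt{2E/m_j}$ and $E$ is standard exponential. Note that $\mathbb EZ_j^2\le12(J-j)/m_j$.

**Prediction cost.** For one score, define

$$Q(t)=\sum_{j<J}2m_j\,\mathbf 1\{\text{unresolved at }t\text{ after stage }j\}\le m .$$

When $\hat q<1$, the test cost is at most $1+\sum_yQ_y(\hat q)$. By (9) and (5), the expected number of labels unresolved at $t$ after stage $j$ is at most

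$$\mathbb E\big[G(t+sZ_j)-G((t-sZ_j)-)\big]\le C\big(\mathbb EZ_j+\mathbb EZ_j^2+(t-q^*)^2+1/n\big).$$

Also,

$$\sum_{j<J}m_j(\mathbb EZ_j+\mathbb EZ_j^2)\le C\sum_{j<J}\big(\sqrt{m_j(J-j)}+J-j\big)\le C\sqrt m .$$

Therefore

$$\mathbb E\sum_yQ_y(t)\le C\big(\sqrt m+m(t-q^*)^2+m/n\big). \tag{10}$$

The calibration is independent of the test input and its noise. Substituting $t=\hat q$ and using (8) with $v<7/m$ proves the test bound.

**Calibration cost.** The total cost is at most $n+\sum_iQ_i(\hat\tau)$. Let $\tau_i^-\le\tau_i^+$ be the $(k-1)$-th and $k$-th smallest scores after removing point $i$. Then $\hat\tau$ is the projection of $R_i$ onto $[\tau_i^-,\tau_i^+]$. It equals an endpoint unless $\tau_i^-<R_i<\tau_i^+$, which holds for at most one $i$. Thus

$$\sum_iQ_i(\hat\tau)\le m+\sum_i\big(Q_i(\tau_i^-)+Q_i(\tau_i^+)\big).$$

The thresholds $\tau_i^\pm$ are independent of point $i$ and its noise. Repeat the proof of (10) with $F,\tau^*$ in place of $G,q^*$, and apply Lemma A.1. This gives $\mathbb EQ_i(\tau_i^\pm)\le C(\sqrt m+m/n)$. Dividing the total by $n$ completes the proof. ∎

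## B Proof of the lower bound in Sec. 4.3

We embed a one-dimensional testing problem into a family of half-space scores. Step 1 is a quantitative form of the Neyman–Pearson argument for set size (cf. Sadinle et al., 2019). Steps 4 and 5 use Le Cam's two-point method.

In this appendix, constants depend only on $\alpha$ and $r$. The notation $o(1)$ refers to $d\to\infty$ with all other parameters fixed. It is uniform over predictors satisfying the hypotheses of Theorem 6.

### Step 1: a one-dimensional problem

Let $\kappa=\ln(1/(2\alpha))/(4r)$. For $0\le\eta\le\eta_0$, where $\eta_0$ is a small constant, define

$$\nu(t)=\tfrac\kappa2e^{-\kappa|t+3r|},\qquad\nu_\eta(t)=(1-\eta)\nu(t)+\eta\nu(-t),\qquad\mu(t)=\nu(t)+\nu(-t).$$

Define $\theta_\eta$ so that $\theta_\eta-r$ is the $(1-\alpha)$-quantile of $\nu_\eta$. Then $\theta_0=2r$. The cdf of $\nu_\eta$ at $r$ equals

$$1-\alpha-\eta\big(1-\alpha-\tfrac12e^{-2\kappa r}\big).$$

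The bracket is positive, and the density is bounded above and below near $r$. Hence $c\eta\le\theta_\eta-\theta_0\le C\eta$. We take $\eta_0$ small enough that $\theta_\eta\le5r/2$.

Consider the ratio $\rho_\eta(t)=\nu_\eta(t-r)/\mu(t)$. Direct calculation shows:

- On $[-2r,3r]$, we have $\rho_0(t)=e^{\kappa r}/(1+e^{2\kappa t})$.
- For $t\ge3r$, we have $\rho_0(t)=\rho_0(3r)<\rho_0(2r)$.
- For $t\le-2r$, we have $\rho_0(t)\ge e^{-\kappa r}/2>\rho_0(2r)$.

Since $\ln\nu$ and $\ln\mu$ are $\kappa$-Lipschitz, $\rho_\eta-\rho_0$ is $\eta$ times a fixed bounded Lipschitz function. Thus, for small $\eta_0$, the difference $\rho_\eta(\theta_\eta)-\rho_\eta(t)$ has the sign of $t-\theta_\eta$ everywhere. On $[r,3r]$, its absolute value is at least $c|t-\theta_\eta|$.

Let $a_\eta^*=\mathbf 1_{(-\infty,\theta_\eta]}$. For any measurable $a:\mathbb R\to[0,1]$, the function

$$(a-a_\eta^*)\,\mu\,\big(1-\rho_\eta/\rho_\eta(\theta_\eta)\big)$$

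is nonnegative. Integrate it, using $\int a_\eta^*(t)\nu_\eta(t-r)\,dt=1-\alpha$, to obtain

$$\int(a-a_\eta^*)\mu\ \ge\ cD_\eta(a)-C\Big(1-\alpha-\int a(t)\nu_\eta(t-r)\,dt\Big)_+, \tag{11}$$

where

$$D_\eta(a)=\int_r^{3r}|a(t)-a_\eta^*(t)|\,|t-\theta_\eta|\,dt .$$

### Step 2: random regular instances

For $i=1,\dots,d$, draw independently

$$x^i\sim{\rm Unif}\big(4di\,e_1+[-d,d]^d\big),\qquad t^i\sim\mu/2,\qquad w^i\sim\mathcal N\big(0,\tfrac{1+d^{-1/4}}dI\big).$$

Then $\|w^i\|\to1$ in probability and $\mathbb P[\|w^i\|\ge1]\to1$. On the $i$-th slab $\{z:-2d\le z_1-4di<2d\}$, set

$$S(z,1)=\mathbf 1\{t^i+\langle w^i,z-x^i\rangle/\sigma>0\}.$$

Set $S(z,1)=0$ outside the slabs, and $S(z,2)=1-S(z,1)$ everywhere.

A data point is a uniformly chosen $x^i$. Its label is $1$ with probability $\nu_\eta(t^i)/\mu(t^i)$, and $2$ with the complementary probability $\nu_\eta(-t^i)/\mu(t^i)$.

The smoothed score $S_{\rm RS}(x^i,1)$ is within $2\Phi(-d/\sigma)$ of $\Phi(t^i/\|w^i\|)$. By the law of large numbers, $F$ and $G$ converge pointwise in probability to

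$$F_\infty(p)=\int_{-\infty}^{\Phi^{-1}(p)}\nu_\eta,\qquad G_\infty(p)=\int_{-\infty}^{\Phi^{-1}(p)}\mu ,$$

extended by constants outside $[0,1]$. The convergence is uniform because all these functions are monotone and the limits are continuous. Consequently $\tau^*\to\Phi(\theta_\eta-r)$, $q^*\to\Phi(\theta_\eta)$ and $G(q^*)\to\int a_\eta^*\mu$ in probability.

The densities $\nu_\eta$ and $\mu$ are positive, and smooth away from $\pm3r$. So the limits satisfy (5) without the $1/n$ terms, with one constant $B$ for all $\eta\le\eta_0$. Choose $L$ so that every $\Phi(\theta_\eta-r)$ is interior to $\mathcal T_L$. Since $n$ is fixed, the terms $B/n$ absorb the approximation errors. The instance is therefore $(B,L)$-regular with probability $1-o(1)$.

We use the following attack. If $\|w^i\|\ge1$, it adds $\epsilon w^i/\|w^i\|^2$ to $x^i$ when the label is $1$ and subtracts this vector when the label is $2$. Otherwise it does nothing. The perturbation has norm at most $\epsilon$.

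### Step 3: reduction to one dimension

Define an experiment $\mathbb P_{\eta,t}$ as follows. Draw an instance and calibrate on it. Choose a uniform slab $i$, a fresh uniform point $x'$ in its cube, and a fresh vector $w$ distributed as $w^i$. On that slab, replace $S(z,1)$ by

$$\mathbf 1\{t+\langle w,z-x'\rangle/\sigma>0\},$$

keeping $S(z,2)=1-S(z,1)$. Then run the test phase on $x'$. A run that does not halt counts as returning $\emptyset$. With $N_{\rm test}$ denoting the number of test queries, put

$$\begin{aligned}a_\eta(t)&=\tfrac12\big(\mathbb P_{\eta,t}[1\in\mathcal C]+\mathbb P_{\eta,-t}[2\in\mathcal C]\big),\\ \pi_m(t)&=\tfrac12\big(\mathbb P_{0,t}[N_{\rm test}>m]+\mathbb P_{0,-t}[N_{\rm test}>m]\big).\end{aligned}$$

We compare this experiment with the actual one, averaged over instances. The test index $i$ is independent of the instance and the calibration run. The probability that its slab contains a calibration point or a calibration query is thus at most $(n+N_{\rm cal})/d+o(1)$, where $o(1)$ accounts for irregular instances.

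Now resample $(x^i,t^i,w^i)$. The new instance has the original law and is independent of $i$ and of the random seeds used to draw and process the calibration set. If the slab was untouched, calibration on the new instance with the same seeds runs identically. Up to $o(1)$ in total variation, we may therefore calibrate on the old instance and test on the new one.

For a clean input, the resulting experiment is $\mathbb P_{\eta,t}$ with $t\sim\mu/2$. For an attacked input $x'$, rewriting the half-space around $x'$ replaces $t$ by $t+r$ for label $1$ and by $t-r$ for label $2$, unless $\|w\|<1$. Given $(i,t,w,y)$, the point $x'$ is uniform on a translate of the cube by a vector of norm at most $\epsilon$. This law is within $\epsilon/(2\sqrt d)$ in total variation of the uniform law on the cube.

Using the symmetry of $\mu$, we conclude that, on average over instances,

$$\begin{aligned}\text{clean size}&=\textstyle\int a_\eta\mu+o(1),\\ \text{coverage under attack}&=\textstyle\int a_\eta(t)\nu_\eta(t-r)\,dt+o(1),\\ \mathbb P[N_{\rm test}>m]&=\textstyle\frac12\int\pi_m\mu+o(1)\qquad(\text{clean input},\ \eta=0).\end{aligned} \tag{12}$$

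The average coverage is at least $1-\alpha-o(1)$ by hypothesis. Let $\Delta^*$ be the supremum of $\Delta$ over regular instances. Since $|\Delta|\le2$, equations (11) and (12) give

$$\Delta^*\ge cD_\eta(a_\eta)-o(1). \tag{13}$$

### Step 4: the test budget

We claim that, for $t,t'\in[r,3r]$ and every integer $m\ge1$,

$$a_0(t)-a_0(t')\le\pi_m(t)+C\sqrt m\,|t-t'|. \tag{14}$$

Apply Gram–Schmidt to the offsets $z-x'$ of successive test queries in the chosen slab. For each new unit vector $e$, reveal $\langle w,e\rangle/t$. These values and the sign of $t$ determine all answers in that slab.

Since $w$ is an isotropic Gaussian, each revealed value is, conditionally on the past, a centered Gaussian of variance $(1+d^{-1/4})/(dt^2)$. The first $m$ queries can thus be simulated from $m$ independent such variables and randomness whose law does not depend on $t$. The Kullback–Leibler divergence between the simulations for $t$ and $t'$ is at most

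$$\frac m2\Big(\frac{t'^2}{t^2}-1-\ln\frac{t'^2}{t^2}\Big)\le Cm(t-t')^2 .$$

Apply Pinsker's inequality to the event $\{N_{\rm test}\le m,\ 1\in\mathcal C\}$. Repeat the argument for $-t,-t'$ and label $2$, and average. This proves (14).

Let $h=c_1/\sqrt m$, with $c_1\le r/2$ small enough that the last term of (14) is at most $1/2$ whenever $|t-t'|\le4h$. Then

$$D_0(a_0)\ge h\int_h^{2h}\big[1-a_0(2r-u)+a_0(2r+u)\big]du\ge h\Big(\frac h2-\int_r^{3r}\pi_m\Big).$$

Recall that $\mu\ge c$ on $[r,3r]$.

- **Capped budget.** Take $m=N$. By (12), $\int_r^{3r}\pi_m=o(1)$. Hence $\Delta^*\ge c/N-o(1)$.
- **Expected budget.** Markov's inequality and (12) give $\int_r^{3r}\pi_m\le C_1N/m+o(1)$. Take $m=\lceil(4C_1N/c_1)^2\rceil$, so that $C_1N/m\le h/4$. Hence $\Delta^*\ge c/N^2-o(1)$.

### Step 5: the calibration size

Take $\eta=c_2/\sqrt n$ with $c_2\le\eta_0$. The experiments $\mathbb P_{0,t}$ and $\mathbb P_{\eta,t}$ differ only in the conditional law of the $n$ calibration labels. The label probabilities are bounded away from $0$ and $1$, and they change by at most $\eta$. The divergence between the experiments is therefore at most $Cn\eta^2$. For small $c_2$, Pinsker's inequality gives $|a_0(t)-a_\eta(t)|\le1/2$ for every $t$.

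On $(\theta_0,\theta_\eta)$ we have $a_0^*=0$ and $a_\eta^*=1$, so

$$|a_0-a_0^*|+|a_\eta-a_\eta^*|\ge1/2 .$$

Integrating over the middle third of this interval gives $D_0(a_0)+D_\eta(a_\eta)\ge c\eta^2$. By (13), $\Delta^*\ge c/n-o(1)$.

Combining this with Step 4, taking $d$ large and decreasing $c$ proves Theorem 6. ∎

## C Proof of Proposition 7 in Sec. 5

Put $h=\sqrt{\ln N/(8N)}$. By Hoeffding's inequality, at every input and label the error $|\hat S_{\rm RS}-S_{\rm RS}|$ is stochastically dominated by a variable $Z\ge0$ with $\mathbb P[Z\ge z]=\min(1,2e^{-2Nz^2})$. This variable satisfies $\mathbb EZ^2\le C/N$.

Let $\hat F,\hat G$ be the analogues of $F,G$ for $\hat S_{\rm RS}$. Then $\hat F(t)\le\mathbb EF(t+Z)$ and $\hat G(t)\ge\mathbb EG(t-Z)$. For $|u|\le h$, inequality (5) gives

$$\hat F(\tau^*+u)\le1-\alpha+fu+\frac C{\sqrt N},\qquad\hat G(q^*+u)\ge G(q^*)+\gamma u-\frac C{\sqrt N}.$$

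If $\beta\le N^{-1/4}$, then $b_{\rm Hoef}\ge h$, and we set $u=-h/2$. Otherwise we set $u=h/2$. In both cases, for large $N$,

$$\hat F(\tau^*+u)\le1-\alpha+2\beta-ch .$$

The event $\tau_{\rm MC}\le\tau^*+u$ requires at least $(1-\alpha+2\beta)n$ calibration scores to be at most $\tau^*+u$. By Chebyshev's inequality, its probability is at most $C/(nh^2)\le C/N$.

Outside this event, $\tau_{\rm MC}+b_{\rm Hoef}\ge\tau^*+h/2$. The test threshold is then at least $q^*+c'h$ for a constant $c'\in(0,1]$. The expected size is therefore at least

$$(1-C/N)\big(G(q^*)+\gamma c'h-C/\sqrt N\big)\ge G(q^*)+ch$$

for large $N$. ∎

## D Other related works

Voráček (2024) uses confidence sequences to stop pointwise smoothing certificates early. That approach controls the error of each individual decision, whereas ours lets errors on the two sides of the threshold offset each other. Outside the adversarial setting, Zheng & Zhu (2026) allocate samples across inputs in generative conformal prediction, and Yu et al. (2026) reduce the verification cost of calibration while preserving the prediction sets.

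Jeary et al. (2024) and Massena et al. (2025) obtain robust sets from network verifiers and Lipschitz bounds. These methods use information about the model beyond queries, so Theorem 6 does not apply to them.
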